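# Bounding Edge-Level Ego-Network Encodings via Blind Spots

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far edge-level ego-network encodings can be improved when their degree and distance counts are replaced by a perfect encoder, applied for any number of layers. Call the nodes outside an ego-network its *blind spot*. At every fixed depth $k\ge2$, we determine the average blind-spot size at which such a model stops identifying graphs. The threshold is exactly 2 with states on nodes, and it remains 2 with states on edges. It is exactly 4 with states on all pairs, and $\Theta(r)$ with states on $r$-tuples. In particular, there are arbitrarily large non-isomorphic graphs that no depth-$k$ ELENE-L network distinguishes, although every ego-network contains all but at most three nodes. We also construct $2^{(1-o(1))b\log b}$ graphs with blind spots of at most $b$ nodes that edge states cannot tell apart. An entropy bound shows that this exponent is optimal for graphs on $n=b^{1+o(1)}$ nodes with $b=o(n)$.

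## 1 Introduction

Many Graph Neural Networks (GNNs) gain expressive power by looking at the ego-network of each node, the sub-graph induced by the nodes within $k$ hops. Alvarez-Gonzalez, Kaltenbrunner and Gómez (2024) summarize ego-networks by distances and relative degrees. Their encoding, ELENE, has a Node-Centric (**ND**) and an Edge-Centric (**ED**) variant. Its learnable form, ELENE-L, repeatedly updates node and edge states from the ego-networks around them.

Such a model can lose information in two ways. The encoder may describe an ego-network imperfectly, or the ego-networks may not contain the information at all. Strongly Regular Graphs, the main test case for ELENE, only probe the first loss: a connected one lies entirely inside each of its 2-hop ego-networks. The second loss limits every possible improvement of the encoder.

In this work, we measure the second loss. We give the model the full isomorphism type of every ego-network, with all current states written on it, for any number of rounds. We then ask: *how few nodes must the ego-networks miss for the model to fail?* The table gives our answers for every fixed depth $k\ge2$. The threshold $\theta$ is the infimum of the average number of missed nodes, over the graphs that the model does not identify.

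| States kept on | Identifies $G$ if some ego-network misses at most | Fails on arbitrarily large graphs whose ego-networks all miss | $\theta$ |
|---|---|---|---|
| Nodes (**ND**) | 1 node | 2 or 3 nodes, almost always 2 | 2 |
| Nodes and edges (**ED**) | 1 node | 2 or 3 nodes, almost always 2 | 2 |
| Pairs | 3 nodes | exactly 4 nodes | 4 |
| $r$-tuples, $r\ge3$ | $r$ nodes | exactly $4r-4$ nodes | in $[r+1,\,4r-4]$ |

Edge states therefore do not move the threshold, while pair states double it. We also bound *how many* graphs can be confused. When every ego-network misses at most $b$ nodes, edge states can confuse $2^{(1-o(1))b\log b}$ graphs. For $n$-node graphs with $b=n^{1-o(1)}$ and $b=o(n)$, the bare multiset of ego-networks never confuses more than $2^{(1+o(1))b\log b}$.

The paper proceeds as follows. §2 fixes notation and §3 defines the idealized models. §4 constructs the hard graphs, and §5 discusses related work. §6 proves the results and §7 lists what remains open.

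## 2 Notation and Definitions

Graphs $G=(V,E)$ are finite, simple and unattributed, with $n=|V|$. The depth $k\ge2$ is fixed throughout. The ego-network $\mathcal S_v$ is the sub-graph induced by the set $\mathcal V_v$ of nodes within distance $k$ of $v$. The **blind spot** of $v$ is $B(v)=V\setminus\mathcal V_v$. Note that $u\in B(v)$ if and only if $v\in B(u)$.

Double braces $\{\!\{\cdot\}\!\}$ denote multisets, and $\square$ is the Cartesian product of graphs. The atomic type $\operatorname{atp}(x)$ of a tuple records which entries are equal and which are adjacent. Logarithms are to base 2. We number Weisfeiler–Leman (WL) tests so that the folklore test on $r$-tuples corresponds to $(r+1)$-WL.

## 3 Defining Ego-Network Tests

We first define the idealized models and then illustrate how a blind spot can hide information.

### 3.1 Constructing the Tests

A test colors a set of tuples, called its *states*:

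- The **ND test** colors nodes.
- The **ED test** colors nodes and ordered pairs of adjacent nodes.
- The **order-$r$ test**, for $r\ge2$, colors all tuples of length $1,\dots,r$.

For a coloring $c$, let $[\mathcal S_w,w,x,c]$ be the isomorphism type of $\mathcal S_w$ with the root $w$ and the tuple $x$ marked, and with every state inside $\mathcal V_w$ carrying its color. Each test starts from $c^0=\operatorname{atp}$ and sets

$$c^{t+1}(x)=\Big(c^t(x),\ \{\!\{\,[\mathcal S_w,w,x,c^t]\ :\ w\in V,\ x\text{ lies in }\mathcal V_w\,\}\!\}\Big).\tag{1}$$

The order-$r$ test also appends the multiset

$$\{\!\{\,\big(\operatorname{atp}(xu),\ (c^t(y))_y\big)\ :\ u\in V\,\}\!\},\tag{2}$$

where $y$ runs over all ways of reading at most $r$ positions of the extended tuple $xu$. This is the folklore WL update, so the order-$r$ test is at least as expressive as $(r+1)$-WL.

Two graphs are *equivalent* under a test if their multisets of colors agree in every round. The test *identifies* $G$ if every graph equivalent to $G$ is isomorphic to $G$. Its **threshold** is

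$$\theta=\inf\Big\{\tfrac1n\textstyle\sum_v|B(v)|\ :\ \text{the test does not identify }G\Big\}.$$

We write $\theta_{\rm ND}$, $\theta_{\rm ED}$ and $\theta_r$ for the three thresholds.

**Proposition 1.** *ED-equivalent graphs have the same multisets of depth-$k$ ELENE encodings, both (ND) and (ED). They also receive the same output from every depth-$k$ ELENE-L network, with any number of layers and any interleaved message passing.*

*Proof.* The color $c^{t+1}(v)$ contains the entry $[\mathcal S_v,v,v,c^t]$, recognizable because its root and marked node coincide. The node encoding, the ELENE-L node update and a message-passing update are all functions of the rooted ego-network and the states on it.

The ELENE-L update of an edge $(u,v)$ pools one term for each $w\in\mathcal V_u\cap\mathcal V_v$, computed inside $\mathcal S_w$. These terms correspond to the entries of (1). By induction, the states after $t$ layers are functions of $c^t$.

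Finally, the encoding of an edge $(u,v)$ is computed from $\mathcal S_u\cap\mathcal S_v$ and the distances to $u$ and $v$. A path of length at most $k$ from $v$ to a node of $\mathcal V_u$ stays inside $\mathcal V_u$. Hence the entry with root $u$ determines this encoding. ∎

We prove equivalence through the following standard observation.

**Lemma 1.** *Let $\lambda$ label the states of all graphs in a family. Suppose that $\lambda$ determines atomic types, that each label occurs equally often in all the graphs, and that one update applied to $\lambda$ gives equal results on equally labeled states. Then the graphs are equivalent.*

*Proof.* Replacing $\lambda$ by a function of $\lambda$ can only merge results of the update. By induction, every $c^t$ is one and the same function of $\lambda$ on all the graphs. ∎

### 3.2 Illustrating Blind Spots

Consider the prism and the Möbius ladder with $2k+2$ rungs. Every ego-network misses four nodes, including a whole rung. Without that rung, one cannot tell whether the ladder was closed with a twist, so all the ego-networks are isomorphic. However, these graphs have only $4k+4$ nodes, and 3-WL separates them.

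A subtler twist escapes pairs as well. Attach four hidden nodes to three visible nodes, using as neighborhoods either the four even subsets or the four odd subsets. In both cases, each visible node has two hidden neighbors and each visible pair has one in common.

To use such twists in large graphs, *every* blind spot must be able to absorb the twist. We must also add enough edges to bring almost all pairs within distance $k$, without letting states on the new edges reveal it.

## 4 Building Graphs with Small Blind Spots

We now give a way to prescribe blind spots, and use it to build two families of graphs.

### 4.1 Scaffolds

Call two vertices of a graph $A$ *opposite* if their distance exceeds 2. A **scaffold** is a graph $A$ with distinguished vertices, called *hubs*, and distinguished edges, called *joins*, such that:

- every vertex has at most two opposites;
- any two vertices that are not opposite, equal or not, have joins to at least three common hubs.

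Let $Q$ be a single vertex if $k=2$, an edge if $k=3$, and a cycle of length $2(k-2)$ if $k\ge4$. Each $q\in Q$ has a unique farthest vertex $q^*$, at distance $k-2$.

A graph is **built on** $A$ if its nodes are partitioned into non-empty *blocks* $V(x,q)$, for $x\in A$ and $q\in Q$, such that:

1. $V(x,q)$ and $V(y,q)$ are completely adjacent for each join $xy$;
2. $V(h,q)$ and $V(h,q')$ are completely adjacent for each hub $h$ and each edge $qq'$ of $Q$;
3. every edge lies inside a block or between blocks adjacent in $A\,\square\,Q$.

**Lemma 2.** *In a graph built on $A$, the blind spot of each node of $V(x,q)$ is the union of the blocks $V(y,q^*)$ with $y$ opposite to $x$.*

*Proof.* Take a target node in $V(y,q')$. If $x$ and $y$ are not opposite, step to the block of a common hub, cross $Q$ through blocks of that hub, and step to the target. This takes $2+\operatorname{dist}(q,q')\le k$ steps.

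If $x$ and $y$ are opposite, one of three hubs joined to $x$ is not opposite to $y$. Stepping there first gives a walk of length $3+\operatorname{dist}(q,q')$, which is at most $k$ unless $q'=q^*$. When $q'=q^*$, condition 3 shows that every walk has length at least $3+(k-2)$. ∎

We need two kinds of scaffold. Appendix A constructs both by random choices.

**Lemma 3.** *For large $m$ and $s=\lfloor\sqrt m\rfloor$, there is a scaffold consisting of an induced cycle $\mathbb Z_{2m}$ and hubs $h_1,\dots,h_s$ with the following properties. The joins are the edges that meet a hub. Each hub has $m$ neighbors on the cycle. The opposite pairs are exactly $\{x,x+m\}$ and $\{h_i,4i\}$.*

**Lemma 4.** *Fix $\Delta$. Take a sufficiently large graph of even order and maximum degree at most $\Delta$, with four fifths of its vertices declared hubs. One can add new edges, declared joins, to obtain a scaffold in which every vertex has exactly one opposite.*

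We also use the **snake**, a Hamilton cycle in the product of a cycle $\mathbb Z_\ell$ with $Q$. If $|Q|=1$, it is the cycle itself. Otherwise $|Q|$ is even, and the snake sweeps successive copies of $\mathbb Z_\ell$ alternately from $0$ to $\ell-1$ and from $\ell-1$ to $0$. It changes copy only at positions $0$ and $\ell-1$.

### 4.2 Ring Graphs

Fix $b\ge2$ and a scaffold from Lemma 3. Each hub block is a single node. Every other block is a copy of $\mathbb Z_b$, called a *layer*. Number the layers $L_0,\dots,L_{M-1}$ along the snake.

For a permutation $\pi$ of $\mathbb Z_b$, the **ring graph** $G_\pi$ has the edges required by conditions 1 and 2, together with the following edges for each $i\in\mathbb Z_b$:

- from $i\in L_j$ to $i\in L_{j+1}$, for $0\le j<M-1$;
- from $i\in L_{M-1}$ to $\pi(i)\in L_0$;
- from $i\in L_0$ to $i+1\in L_0$.

It has $n=|Q|(2mb+s)$ nodes. By Lemma 2, each blind spot consists of one layer and at most one hub node. The fraction of blind spots that contain a hub node is at most $s/(2m)$.

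### 4.3 Parity Graphs

Fix $r\ge2$ and put $g=10|Q|(r-1)$, so that $g>3(r+1)$. We first construct a cubic base graph $R$.

Let $D_0$ be the dihedral group of order $g$, generated by involutions $\alpha,\beta$. Its Cayley graph is a $g$-cycle. Let $\gamma$ be a further involution. The Cayley graph of the free product $D_0*\langle\gamma\rangle$ is cubic, infinite and of girth $g$.

Free products of finite groups are residually finite (Gruenberg, 1957). So this group has arbitrarily large finite quotients $\Gamma$ in which the ball of radius $g$ embeds. By intersecting kernels, we may assume that the retraction onto $D_0$ sending $\gamma$ to 1 factors through $\Gamma$. Let $R$ be the Cayley graph of $\Gamma$. It is connected, cubic, vertex-transitive and of girth $g$.

Let $J$ be the kernel of $\Gamma\to D_0$. Every vertex of $R$ is uniquely $jd$, with $j\in J$ and $d\in D_0$. The $\alpha$- and $\beta$-edges preserve $j$, and the $\gamma$-edges preserve $d$.

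Cut the $g$-cycle into consecutive arcs of $r-1$ vertices, and label the arcs $(i,q)$ along the snake of $\mathbb Z_{10}\,\square\,Q$. For $x=(j,i)\in J\times\mathbb Z_{10}$, let $Z(x,q)$ be the translate by $j$ of arc $(i,q)$. These *segments* partition the vertices of $R$ into paths of $r-1$ vertices.

Define a graph on $J\times\mathbb Z_{10}$ by making distinct $x,y$ adjacent when $R$ has an edge between $Z(x,q)$ and $Z(y,q)$ for some $q$. Its degrees are at most $|Q|(r+1)$. Declare $(j,i)$ a hub when $i\notin\{0,9\}$, and extend this graph to a scaffold by Lemma 4. An edge of $R$ that changes $q$ runs between $Z(x,q)$ and $Z(x,q')$, where $qq'$ is an edge of $Q$ and $x$ is not a hub.

For $\tau\in\mathbb F_2^{V(R)}$, the **parity graph** $G^\tau$ is defined as follows.

- Above each vertex $p$ of $R$ lies a *fiber* of four nodes $(p,a)$. Here $a$ assigns bits to the three edges at $p$, with sum $\tau(p)$.
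- A *parity edge* connects $(p,a)$ and $(p',a')$ when $e=pp'$ is an edge of $R$ and $a(e)=a'(e)$.
- The block $V(x,q)$ consists of the fibers above $Z(x,q)$. We add the edges required by conditions 1 and 2.

No parity edge runs between two blocks made completely adjacent by these conditions. The graph is built on the scaffold, so each blind spot is a single block of $4(r-1)$ nodes. Different blocks have different blind spots.

## 5 Related Work

We now place the tests and the constructions among earlier results.

**— Ego-network models.** Papp and Wattenhofer (2022) introduced the closest idealization, $N_k$. It computes the isomorphism type of each ego-network once and then passes messages. They showed that, for every $k$, it misses distinctions made by 3-WL. Our ND test contains $N_k$, Nested GNNs (Zhang and Li, 2021) and GNN-AK (Zhao et al., 2022) at depth $k$. Soeteman and ten Cate (2025) proved that hierarchical ego-network models gain power strictly with their radius.

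These results show that bounded depth loses information, but not how little must be hidden. We know of no earlier family, even for $N_k$, in which blind spots stay bounded while $n$ grows at fixed depth $k\ge2$.

**— Higher-order models.** Node-based sub-graph GNNs may keep a state for every root and node, so the ED test does not cover all of them. The architectures of Frasca et al. (2022) are bounded by 3-WL, and hence by our order-2 test.

**— Reconstruction.** Recovering a graph from its ego-networks is the shotgun assembly problem of Mossel and Ross (2019), studied mainly for random graphs. Cotta et al. (2021) relate GNNs to reconstruction from vertex-deleted sub-graphs. Nýdl (1992) found non-isomorphic graphs with the same induced sub-graphs on up to $(1-\varepsilon)n$ nodes. Ivanov (2026) found pairs sharing an arbitrarily large fraction of their vertex-deleted sub-graphs. In our setting, the graph's own metric selects the sub-graphs. All of them must agree, and they must keep agreeing after exchanging states.

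**— Techniques.** The parity edges are the construction of Cai, Fürer and Immerman (1992), in the form used by Fürer (2001). Keeping its twist in a large component is a standard argument (see Dawar and Richerby, 2007). Graphs in which every vertex has one farthest vertex were studied by Göbel and Veldman (1986).

Theorem 3 uses the null-design bound of Frankl and Pach (1983) and an observation of Bondy (1972). Theorem 5 compares a number of modifications with $n!$, as Lovász (1972) and Müller (1977) did for edge reconstruction. It adapts Shearer's inequality (Chung et al., 1986) to erased sets that depend on the graph.

## 6 Expressive Power

We first determine the threshold for node and edge states. We then treat tuple states, and finally count the graphs that can be confused.

### 6.1 Expressive Power of Node and Edge States

**Theorem 1.** *If some blind spot of $G$ has at most one node, then the ND and ED tests identify $G$.*

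*Proof.* Let $|B(v)|\le1$. The color $c^1$ determines degrees in $G$, so $c^2(v)$ gives $\mathcal S_v$ together with the true degree of each node. The number $n$ tells us whether a node is missing. If so, its neighbors are the nodes whose true degree exceeds their degree in $\mathcal S_v$. ∎

**Theorem 2.** *For every $b\ge2$ and all large $m$, the ring graphs $G_\pi$ are ED-equivalent. They form at least $\max\{2,\ (b-1)!/(4b)\}$ isomorphism classes.*

*Proof.* **On equivalence.** Label each node by its block, and each ordered edge by its pair of blocks. Label multiplicities do not depend on $\pi$, so only the update condition of Lemma 1 needs checking.

Fix a block $W$ of roots, and let $B$ be their common blind spot. Since $B$ contains exactly one layer, the matchings between the remaining layers form $b$ disjoint paths. Number these paths by their nodes in $L_0$ if that layer remains, and arbitrarily otherwise. With this numbering, $G_\pi-B$ does not depend on $\pi$.

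The maps $i\mapsto\pm i+a$ on path numbers are automorphisms of $G_\pi-B$ that preserve every block. They act transitively on the states with any given label. Indeed, a state involves no path, one path, or two paths with consecutive numbers, the last case being an edge inside $L_0$.

Now let $x$ in $G_\pi$ and $x'$ in $G_{\pi'}$ have the same label. Either both meet $B$, or a block-preserving isomorphism $G_\pi-B\to G_{\pi'}-B$ takes $x$ to $x'$. This isomorphism preserves all labels and maps $W$ onto $W$. In both cases, the roots in $W$ contribute the same multiset to (1) for $x$ and $x'$. This holds for every $W$, so Lemma 1 applies.

**On non-isomorphism.** Hub nodes have degree at least $mb$, and other nodes have degree at most $s+4$. Isomorphisms therefore preserve the set of hub nodes. After deleting these, $L_0$ is the set of nodes of degree at least 3. The edges not inside $L_0$ form $b$ threads, connecting each $i$ to $\pi(i)$.

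An isomorphism $G_\pi\to G_{\pi'}$ thus restricts to one of the at most $2b$ automorphisms of $L_0$. That automorphism carries the multiset of unordered pairs $\{i,\pi(i)\}$ to the corresponding multiset for $\pi'$. In particular, the identity and a $b$-cycle give non-isomorphic graphs. For $b\ge3$, the $b$-cycles give $(b-1)!/2$ different multisets, and hence at least $(b-1)!/(4b)$ classes. ∎

**Corollary 1.** *For every $k\ge2$, $\theta_{\rm ND}=\theta_{\rm ED}=2$. Moreover, depth-$k$ ELENE and ELENE-L fail on arbitrarily large pairs of graphs whose blind spots all have two or three nodes.*

*Proof.* By Theorem 1, all blind spots of an unidentified graph have at least two nodes. For the upper bound, take $b=2$ and $m\to\infty$ in Theorem 2, noting that ED-equivalence implies ND-equivalence. Proposition 1 gives the second claim. ∎

### 6.2 Expressive Power of Tuple States

**Lemma 5** (Frankl and Pach, 1983). *Let $\varphi$ be a non-zero integer function on the subsets of a finite set. If $\sum_{T\supseteq Y}\varphi(T)=0$ whenever $|Y|\le r$, then $\varphi$ is non-zero on at least $2^{r+1}$ sets.*

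*Proof.* Taking $Y=\emptyset$ shows that the support contains two sets, which settles $r=0$. For $r\ge1$, choose an element $y$ on which they differ. The restrictions of $\varphi$ to the sets containing $y$ and to the sets avoiding $y$ are both non-zero. Both satisfy the hypothesis for $r-1$, so induction applies. ∎

**Theorem 3.** *Let $r\ge2$. If some blind spot of $G$ has at most $\max\{3,r\}$ nodes, then the order-$r$ test identifies $G$.*

*Proof.* Let $B=B(v)$ have size $b\le\max\{3,r\}$, and let $G'$ be equivalent to $G$. Run the test until the joint partition of the states of both graphs is stable. Some node of $G'$ has the color of $v$. By (1), we may identify its ego-network with $\mathcal S_v$, root to root, so that all states inside $W=\mathcal V_v$ have the same colors in both graphs. Let $B'$ be the remaining $b$ nodes of $G'$. The *trace* of a node of $B$ or $B'$ is its set of neighbors in $W$.

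**Traces agree.** Fix a degree $d$. Let $\varphi(T)$ be the number of nodes of degree $d$ and trace $T$ in $B$, minus the same number in $B'$.

For $Y\subseteq W$ with $|Y|\le r$, both graphs have equally many nodes of degree $d$ adjacent to all of $Y$. This follows from (2), or from the degree sequences if $Y$ is empty. The nodes of $W$ contribute equally to both counts, so $\sum_{T\supseteq Y}\varphi(T)=0$. The support of $\varphi$ has at most $2b<2^{r+1}$ sets, so $\varphi=0$ by Lemma 5. Hence some bijection $B\to B'$ preserves traces and degrees.

**The case $b\le3$.** This bijection also preserves degrees inside the blind spot. A labeled graph on at most three nodes is determined by its degrees. Thus the bijection extends the identity on $W$ to an isomorphism.

**The case $3<b\le r$.** Say that $Y\subseteq W$ *separates* a family of traces if distinct traces have distinct intersections with $Y$. A set that separates $p\ge1$ distinct traces contains a separating subset of size at most $p-1$. To find it, repeatedly add an element that splits a class of traces not yet separated.

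For $j=0,\dots,b-1$, we construct distinct $a_1,\dots,a_j\in B$, distinct $a'_1,\dots,a'_j\in B'$, and an ordered set $Y_j\subseteq W$ such that:

- $a_i$ and $a_i'$ have the same trace for each $i$;
- $|Y_j|\le b-j-1$, and $Y_j$ separates the traces of the unused nodes;
- $(v,a_1,\dots,a_j,Y_j)$ and $(v,a_1',\dots,a_j',Y_j)$ have the same color.

These tuples have length at most $b\le r$. The unused nodes of $B$ and $B'$ have the same multiset of traces. For $j=0$, any separating set of size at most $b-1$ works, since the tuple lies inside $W$.

Given stage $j$, choose an unused $a_{j+1}\in B$. By (2), there is a node $a'_{j+1}$ such that the two extended tuples have the same atomic type and the same colors on sub-tuples of length at most $r$. By (1), the color of a pair $(v,u)$ tells us whether $u\in\mathcal V_v$. Hence $a'_{j+1}$ is an unused node of $B'$. It has the same neighbors in $Y_j$ as $a_{j+1}$, and therefore the same trace. If unused nodes remain, choose a separating $Y_{j+1}\subseteq Y_j$ of size at most $b-j-2$ to obtain stage $j+1$.

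After the last extension, equality of atomic types shows that $a_i\mapsto a_i'$ preserves adjacency inside $B$. It also preserves traces, so $G\cong G'$. ∎

For the converse, the twist must be able to sit in any segment, out of reach of all short tuples that avoid that segment. We use a theorem of Nedela and Škoviera (1995): *in a connected cubic vertex-transitive graph of girth $g$, deleting fewer than $g$ edges leaves at most one component that contains a cycle.*

**Lemma 6.** *Let $R$ be a sufficiently large base graph from §4.3. For $P\subseteq V(R)$ with $|P|\le r+1$, exactly one component $K(P)$ of $R-P$ contains a cycle. If $|P|\le r$, then every segment disjoint from $P$ lies in $K(P)$.*

*Proof.* At most $3|P|<g$ edges meet $P$, so at most one component contains a cycle. A tree component with $j$ vertices sends $j+2$ edges to $P$. The tree components therefore have at most $3|P|$ vertices in total, and $K(P)$ exists.

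Those $j+2$ edges have distinct ends in $P$, since otherwise there would be a cycle of length at most $j+1<g$. Hence $j\le|P|-2$. A segment is connected and has $r-1$ vertices, so it does not fit in a tree component when $|P|\le r$. ∎

Note that $P\subseteq P'$ implies $K(P')\subseteq K(P)$.

**Theorem 4.** *For every $r\ge2$, there are arbitrarily large non-isomorphic graphs that are equivalent under the order-$r$ test and whose blind spots all have exactly $4r-4$ nodes.*

*Proof.* Take the parity graphs $G^0$ and $G^\tau$, where $\sum_p\tau(p)=1$. Their blind spots were computed in §4.3.

**On non-isomorphism.** The blocks are the classes of nodes with equal blind spots, so an isomorphism maps blocks to blocks. The parity edges are exactly the edges that do not run between two distinct, completely adjacent blocks. So the isomorphism preserves parity edges.

In the graph of parity edges, two nodes of one fiber have two common neighbors. Nodes of different fibers have at most one, since $R$ has girth at least 5. Hence the isomorphism maps fibers to fibers.

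The nodes $(p,0)$ of $G^0$ meet each fiber once and span $|E(R)|$ parity edges. Their images would give a choice of nodes $(p,a_p)$ in $G^\tau$ that agree along every edge of $R$. Summing all their bits counts each edge twice, so $\sum_p\tau(p)=0$. This is a contradiction.

**On the labels.** For $f\in\mathbb F_2^{E(R)}$, let $\partial f(p)$ be the sum of $f$ over the edges at $p$. Write $(p,a)+f$ for the result of adding $f$ to $a$ on those edges.

Let $\sigma,\sigma'\in\{0,\tau\}$. Take tuples $x$ in $G^\sigma$ and $x'$ in $G^{\sigma'}$, of length at most $r+1$, above the same sequence of vertices of $R$. Let $P_x$ be the set of these vertices. Write $x\approx x'$ if some $f$ satisfies

$$x'=x+f\qquad\text{and}\qquad\sigma+\sigma'+\partial f=0\ \text{ outside }K(P_x).$$

This is an equivalence relation, and it preserves atomic types. We label states by their classes.

Suppose $x\approx x'$, and choose any $z\in K(P_x)$. For each vertex in the support of $\sigma+\sigma'+\partial f$, add to $f$ a path from that vertex to $z$ inside $K(P_x)$. This does not change $x+f$, and the new support is contained in $\{z\}$. We obtain:

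> $(*)$ There is an isomorphism from $G^\sigma$ minus the fiber of $z$ to $G^{\sigma'}$ minus that fiber. It preserves every fiber and takes $x$ to $x'$. It takes each tuple $y$ of length at most $r+1$ with $z\in K(P_y)$ to an equivalent tuple.

The empty tuples are equivalent, because $K(\emptyset)$ is all of $R$. Given a sequence of at most $r$ base vertices with underlying set $P$, apply $(*)$ to the empty tuples with $z\in K(P)$. This shows that every label occurs equally often in both graphs.

**On the updates.** Let $x\approx x'$ be states. For update (2), fix a vertex $p$ of $R$ and apply $(*)$ with $z\in K(P_x\cup\{p\})$. This matches the nodes above $p$ so that the extended tuples and all their sub-tuples are equivalent. Each fiber therefore contributes equally to (2).

For update (1), fix a block of roots. Its blind spot lies above a segment $Z$. If $Z$ meets $P_x$, these roots contribute nothing for either state. Otherwise choose $z\in Z$. By Lemma 6, we have $z\in K(P_y)$ for *every* state $y$ in the ego-network, including $x$. Thus $(*)$ restricts to an isomorphism of ego-networks that takes $x$ to $x'$, preserves all labels and maps the block of roots onto itself. Each block contributes equally to (1), and Lemma 1 applies. ∎

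**Corollary 2.** *For every $k\ge2$, $\theta_2=4$, and $r+1\le\theta_r\le4r-4$ for $r\ge3$, per Theorems 3 and 4.*

### 6.3 Counting Indistinguishable Graphs

Theorem 2 hides almost a whole permutation of the missing nodes. We now bound how much can be hidden, even from a model that receives only the unrooted ego-networks.

**Theorem 5.** *Let $1\le b<n/2$. Suppose that $N$ pairwise non-isomorphic $n$-node graphs have the same multiset of isomorphism types of ego-networks, and that all their blind spots have at most $b$ nodes. Then*

$$\Big(1-\frac{2b}{n}\Big)\log N\ \le\ b\log\frac{2\mathrm e\,n^2}{b}.$$

*Proof.* Choose an index $I\in[N]$ uniformly, and let $X$ be a uniformly random labeling of graph $I$ by $[n]$. Choose a uniform root. Let $B$ be its blind spot, and let $D=X-B$ be its labeled ego-network.

Write $b_i$ for the size of the blind spot of node $i$ in $X$. By symmetry of distance,

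$$\Pr[i\in B\mid X]=b_i/n\le b/n.$$

Let $H$ denote entropy, and put $a=\mathbb E\log|\operatorname{Aut}X|$. Then

$$H(X)=\log N+\log n!-a.\tag{3}$$

We estimate $H(X\mid D)$ from both sides.

**Lower bound.** Given $I$, the law of $D$ is invariant under relabeling. The law of its isomorphism type does not depend on $I$. Hence $D$ is independent of $I$. Since $X$ determines $I$, we have $H(X\mid D)=\log N+H(X\mid I,D)$.

Given $I$ and $D$, the law of $X$ is invariant under permutations of $B$. The orbit of $X$ under these permutations has size $|B|!/|A_B|$, where $A_B$ is the group of automorphisms of $X$ that move only nodes of $B$.

Let $o_i$ be the orbit size of $i$ under the automorphisms of $X$ that fix $1,\dots,i-1$. Then $|\operatorname{Aut}X|=\prod_io_i$ and $|A_B|\le\prod_{i\in B}o_i$. It follows that $\mathbb E\log|A_B|\le ab/n$, and so

$$H(X\mid D)\ \ge\ \log N+\mathbb E\log|B|!-\frac bn\,a.\tag{4}$$

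**Upper bound.** Order the pairs $e\subseteq[n]$. For a labeled graph $x$, let $p_e(x)$ be the probability that $X$ agrees with $x$ on $e$, given that it agrees on all earlier pairs. Set $p_e(x)=1/2$ if the condition has probability zero. Define

$$\kappa_e=-\log p_e(X)\ge0,\qquad\kappa(U)=\sum_{e\subseteq U}\kappa_e.$$

By the chain rule, $\mathbb E\,\kappa([n])=H(X)$.

For fixed $D$, the product $\prod_{e\cap B\ne\emptyset}p_e(x)$ is a probability distribution on the graphs $x$ with $x-B=D$. It corresponds to filling in the missing pairs in order. Gibbs' inequality gives

$$H(X\mid D)\le\mathbb E\sum_{e\cap B\ne\emptyset}\kappa_e\le\frac1n\,\mathbb E\sum_{e=\{i,j\}}(b_i+b_j)\,\kappa_e.$$

Put $U_h=\{i:b_i\ge h\}$ for $h=1,\dots,b$. For $e=\{i,j\}$, we have

$$b_i+b_j=\sum_h|e\cap U_h|\le b+\big|\{h:e\subseteq U_h\}\big|.$$

Therefore

$$H(X\mid D)\le\frac bnH(X)+\frac1n\sum_{h=1}^b\mathbb E\,\kappa(U_h).\tag{5}$$

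The sets $U_h$ depend on $X$, so we bound $\kappa(U)$ for all sets $U$ at once. For fixed $U$, let $P_U(x)=\Pr\big[X[U]=x[U]\big]$. If $x$ is in the support of $X$, then $P_U(x)\ge1/(Nn^{|U|})$. Indeed, it suffices to choose the right index and to place the labels of $U$ correctly.

The function $P_U(x)\prod_{e\not\subseteq U}p_e(x)$ is a probability distribution on labeled graphs. Its ratio to the law of $X$, evaluated at $X$, is $P_U(X)2^{\kappa(U)}$. This ratio has expectation at most 1. Summing over the $2^n$ sets $U$ and applying Jensen's inequality gives

$$\mathbb E\max_U\big(\kappa(U)-|U|\log n-\log N\big)\le n.$$

Since $\sum_h|U_h|=\sum_ib_i$, inequality (5) becomes

$$H(X\mid D)\le\frac bn\big(H(X)+\log N+n\big)+\mathbb E|B|\log n.\tag{6}$$

**Conclusion.** Combining (3), (4) and (6), the terms containing $a$ cancel:

$$\Big(1-\frac{2b}n\Big)\log N\le\frac bn\log n!+b+\mathbb E\log\frac{n^{|B|}}{|B|!}.$$

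The theorem follows from $n!\le n^n$ and $n^{|B|}/|B|!\le n^b/b!\le(\mathrm en/b)^b$. ∎

**Corollary 3.** *Let $b,m\to\infty$ with $m=b^{o(1)}$, and let $n=|Q|\big(2m(b-1)+\lfloor\sqrt m\rfloor\big)$. Among $n$-node graphs whose blind spots have at most $b$ nodes, the largest ED-equivalence class contains $2^{(1+o(1))b\log b}$ non-isomorphic graphs. The same estimate holds for the largest class of graphs with the same multiset of ego-networks.*

*Proof.* ED-equivalent graphs have the same multiset of ego-networks. Theorem 2, with layers of size $b-1$, gives the lower bound. Theorem 5 gives the upper bound, since $n=b^{1+o(1)}$ and $b/n\to0$. ∎

**Remark 1.** The proof of Theorem 5 also applies when the erased set $B$ is a single uniform node, with all $b_i=1$. It then shows that at most $O(n^2)$ non-isomorphic graphs share a deck of vertex-deleted sub-graphs.

## 7 Conclusions

We bounded what any improvement of the ELENE encoder can achieve at a fixed depth $k\ge2$. With states on nodes and edges, a perfect encoder recovers one missing node, but fails once the average blind spot may exceed two. States on all pairs raise the threshold to exactly four, and longer tuples raise it only linearly. In the range of Corollary 3, edge states and unlimited layers do not improve the leading term of the worst-case information loss.

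Three gaps remain. Our edge-level examples have a vanishing fraction of blind spots of size three, and we do not know whether these can be avoided. The threshold $\theta_r$ is not determined exactly for $r\ge3$. Finally, for fixed $b$, we do not know whether the number of indistinguishable graphs stays bounded as $n$ grows.

**Broader Impact Statement.** These are worst-case results on constructed graphs. They make no claim about accuracy on real-world datasets.

## References

- N. Alvarez-Gonzalez, A. Kaltenbrunner and V. Gómez. Improving subgraph-GNNs via edge-level ego-network encodings. *Transactions on Machine Learning Research*, 2024. arXiv:2312.05905.
- J. A. Bondy. Induced subsets. *J. Combin. Theory Ser. B* 12, 1972.
- J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- F. Chung, R. Graham, P. Frankl and J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A* 43, 1986.
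- L. Cotta, C. Morris and B. Ribeiro. Reconstruction for powerful graph representations. *NeurIPS*, 2021.
- A. Dawar and D. Richerby. The power of counting logics on restricted classes of finite structures. *CSL*, 2007.
- P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European J. Combin.* 4, 1983.
- F. Frasca, B. Bevilacqua, M. Bronstein and H. Maron. Understanding and extending subgraph GNNs by rethinking their symmetries. *NeurIPS*, 2022.
- M. Fürer. Weisfeiler–Lehman refinement requires at least a linear number of iterations. *ICALP*, 2001.
- F. Göbel and H. J. Veldman. Even graphs. *J. Graph Theory* 10, 1986.
- K. W. Gruenberg. Residual properties of infinite soluble groups. *Proc. London Math. Soc.* (3) 7, 1957.
- S. Ivanov. Nonisomorphic graphs can share an arbitrarily large fraction of their vertex-deleted cards. arXiv:2608.11930, 2026.
- L. Lovász. A note on the line reconstruction problem. *J. Combin. Theory Ser. B* 13, 1972.
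- E. Mossel and N. Ross. Shotgun assembly of labeled graphs. *IEEE Trans. Network Science and Engineering* 6, 2019.
- V. Müller. The edge reconstruction hypothesis is true for graphs with more than $n\log_2n$ edges. *J. Combin. Theory Ser. B* 22, 1977.
- R. Nedela and M. Škoviera. Atoms of cyclic connectivity in cubic graphs. *Math. Slovaca* 45, 1995.
- V. Nýdl. Finite undirected graphs which are not reconstructible from their large cardinality subgraphs. *Discrete Math.* 108, 1992.
- P. A. Papp and R. Wattenhofer. A theoretical comparison of graph neural network extensions. *ICML*, 2022.
- A. Soeteman and B. ten Cate. Logical expressiveness of graph neural networks with hierarchical node individualization. *NeurIPS*, 2025.
- M. Zhang and P. Li. Nested graph neural networks. *NeurIPS*, 2021.
- L. Zhao, W. Jin, L. Akoglu and N. Shah. From stars to subgraphs: Uplifting any GNN with local structure awareness. *ICLR*, 2022.

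## A Scaffolds Exist

*Proof of Lemma 3.* For each hub $h_i$ and each pair $\{x,x+m\}$, join $h_i$ to exactly one vertex of the pair. Three choices are forced: $h_i$ avoids $4i-1$, $4i$ and $4i+1$. All other choices are independent and uniform. For large $m$ we have $4s+1<m$, so each pair is forced for at most one hub. Then join distinct hubs $h_i,h_j$ exactly when $h_i$ avoids $4j$ and $h_j$ avoids $4i$.

The listed pairs are opposite. The vertices $x$ and $x+m$ are far apart on the cycle and share no hub. The hub $h_i$ is not adjacent to $4i$, to $4i\pm1$, or to any hub adjacent to $4i$. Each vertex belongs to at most two listed pairs.

Now take an unlisted pair $x,y$, possibly with $x=y$. Put $\rho(x)=x$ on the cycle and $\rho(h_i)=4i+m$. Then $\rho(x)\ne\rho(y)+m$. A hub $h_j\ne x$ is joined to $x$ exactly when it is joined to $\rho(x)$ and, if $x$ is a hub, $x$ avoids $4j$.

Discard the at most two hubs whose choice at the pair of $\rho(x)$ or of $\rho(y)$ is forced. These include $x$ and $y$ if they are hubs. Each remaining hub is joined to both $x$ and $y$ with probability at least $1/16$. The events depend on disjoint sets of choices, so they are independent. The probability that fewer than three occur is $2^{-\Omega(\sqrt m)}$. A union bound over the $O(m^2)$ pairs completes the proof. ∎

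*Proof of Lemma 4.* Let the graph have $2m$ vertices. Each vertex has at most $\Delta^2$ others within distance 2. For large $m$, the graph of pairs at distance greater than 2 therefore has minimum degree at least $m$. By Dirac's theorem it has a Hamilton cycle, and hence a perfect matching. Call the matched pairs *couples*.

Between every two couples with no original edge between them, add one of the two perfect matchings as joins, independently and uniformly. The two vertices of a couple remain non-adjacent and gain no common neighbor, so they are opposite.

At least $3m/5$ couples consist of two hubs. Take vertices $x,y$ that do not form a couple, possibly with $x=y$. Discard their own couples and the at most $4\Delta$ couples connected to these by original edges. Each remaining couple of hubs contains a vertex joined to both $x$ and $y$ with probability at least $1/2$, independently of the others. The probability of fewer than three successes is $2^{-\Omega(m)}$. A union bound over the $O(m^2)$ pairs completes the proof. ∎
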